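\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Solving Games with Observable Actions as if Their\\ Strictly Dominated Actions Had Been Removed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterated removal of strictly dominated actions can shrink an imperfect-information game before an equilibrium is computed. However, Ganzfried's polynomial-time dominance test covers only two players and only a player's last decision. We show that the benefit of the removal can be obtained without performing it. Consider a perfect-recall game with observable actions, any number of players, and any number of decisions per player. We compute a Nash equilibrium using polynomial time and at most $k+1$ calls to an equilibrium solver, each on a restriction of the fully reduced game. Here $k$ is the number of actions of the reduced game minus its number of information sets. Thus dominance-solvable games in this class can be solved in polynomial time, although recognizing them is coNP-hard, and approximating an equilibrium is fixed-parameter tractable in $k$. When all private information is dealt at the start, as in Texas Hold'em, the same holds for Gibson's more powerful notion of dominance. We also prove two limitations, using games with an unbounded number of players. With hidden actions, a polynomial-time algorithm for dominance-solvable games would put PPAD in randomized quasi-polynomial time. For games that are solved by weak dominance in some order, finding an equilibrium is PPAD-hard even with observable actions.
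\end{abstract}

\section{Introduction}
\label{se:intro}
The usual computational reason to delete dominated strategies is that equilibria are expensive to find. In a normal-form game each deletion costs one linear program~\cite{CS05}, whereas computing a Nash equilibrium is PPAD-hard already with two players~\cite{CDT09}. After a polynomial amount of preprocessing, the expensive step therefore depends only on the size of the reduced game.

Ganzfried~\cite{Ganzfried25} pursues the same guarantee for imperfect-information games. He defines dominated \emph{actions}, whose removal shrinks the game tree, and gives a polynomial-time test for two-player games at information sets after which the acting player never moves again. He leaves open the cases of earlier decisions and of more players. These are the cases where preprocessing may matter most: he reports a three-player game that could not be solved in a day, but was solved in seconds once dominated actions were removed.

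We obtain the guarantee in both cases, for strict dominance in perfect-recall games with observable actions. This class allows arbitrary private information and includes multiplayer poker. The reduced game itself is out of reach, since it is coNP-hard even to decide whether it consists of a single strategy profile. Our algorithm never tests an action for dominance and need never learn the reduced game. Nevertheless, every game that it passes to an equilibrium solver is contained in the reduced game, and the rest of its work takes polynomial time (Theorem~\ref{th:main}). The number of iterations is bounded independently of the margins of dominance and of the probabilities of reaching information sets. It follows that dominance-solvable games in this class can be solved in polynomial time, and that approximating an equilibrium is fixed-parameter tractable in the number of choices that dominance leaves open (Theorem~\ref{th:fpt}).

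One might suspect that dominance-solvable games are always easy. We show that they are not, unless PPAD has randomized quasi-polynomial-time algorithms (Theorem~\ref{th:hidden}). The hard games have hidden actions and many players, each with one information set, and four rounds of strict dominance solve them. The restriction to strict dominance is also needed (Theorem~\ref{th:weak}).

The closest earlier algorithm is that of Wang, Kong, Bai, and Jin~\cite{WKBJ23} for normal-form games with bandit feedback. They iterate best responses to obtain a rationalizable profile, and enlarge supports by best responses to obtain rationalizable correlated equilibria. We borrow this outline, whose second half is the double-oracle method~\cite{MGB03,BKLP14}. It does not carry over directly to trees, where finding a profile that avoids the removed actions at every remaining information set is NP-hard (Proposition~\ref{pr:hard}). Gibson~\cite{Gibson13} showed that counterfactual regret minimization avoids iteratively dominated actions in the limit, under conditions that include reaching the relevant information sets often enough. Wu, Xu, and Yao~\cite{WXY22} study the speed of elimination by learning in normal-form games. Our main task is to handle information sets that are not reached. We do so with integer lower bounds on the unknown removal times, which we raise in the manner of Jurdzi\'nski's progress measures~\cite{Jurdzinski00}.

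\section{Extensive-form games}
\label{se:efg}
A game $G$ is an explicitly given finite tree with rational payoffs and positive rational chance probabilities. We write $|G|$ for its encoding length. We allow several players to move simultaneously at a node. Such a node belongs to one information set of each of these players, and has one child for each combination of their actions. The actions at information set $I$ form the set $A(I)$. Actions at different information sets are regarded as distinct, even if they have the same name.

Let $P(h)$ be the set of players' actions on the path to node $h$. We say that $h$ \emph{follows} an action $a$ if $a\in P(h)$, and follows $I$ if it follows an action of $I$. All games have \emph{perfect recall}: the nodes of an information set share the same sequence of earlier actions of its player. In particular, no path meets an information set twice.

A \emph{profile} $\sigma$ assigns a distribution over $A(I)$ to each $I$. It \emph{reaches} a node or information set if it gives it positive probability. Its \emph{outcome} is the induced distribution over leaves, and $u_i(\sigma)$ is the expected payoff of player $i$. It is an \emph{$\epsilon$-equilibrium} if no player can gain more than $\epsilon$ by changing strategy. A pure best response can be computed in polynomial time by backward induction over the player's information sets.

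\begin{definition}
\label{de:observable}
A game has \emph{observable actions} if no information set contains two nodes that follow different actions of one information set. It has \emph{public continuations} if, for every player $i$ and information set $I$ of $i$, any two nodes that follow $I$ and share an information set have the same actions of $i$ on their paths.
\end{definition}

The first condition holds in all games with publicly observable actions in the sense of~\cite{Ganzfried25}. Since simultaneous moves are allowed, it also holds in normal-form and Bayesian games. The second condition is stronger. It holds when chance deals private information at the root and all later moves are public, as in Texas Hold'em with any number of players.

For a set $B$ of actions, let $G[B]$ consist of the nodes $h$ with $P(h)\subseteq B$. If every information set meeting these nodes has an action in $B$, then $G[B]$ is a perfect-recall game, which we call a \emph{restriction} of $G$. The \emph{surplus} of a game is
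\[
k(G)=\sum_I \bigl(|A(I)|-1\bigr).
\]
A game of surplus zero has only one profile. A proper restriction has strictly smaller surplus, because a shallowest missing node follows an action that is missing from a retained information set.

\section{Dominated actions}
\label{se:dominated}
We use the following two notions.

\begin{definition}[Ganzfried~\cite{Ganzfried25}]
\label{de:strict}
Action $a$ at an information set $I$ of player $i$ is \emph{strictly dominated} if there is a distribution $p$ on $A(I)\setminus\{a\}$ such that, in every profile that reaches $I$ and plays $a$ there with probability one, switching to $p$ at $I$ alone strictly increases $u_i$.
\end{definition}

\begin{definition}[Gibson~\cite{Gibson13}]
\label{de:gibson}
Action $a$ at an information set $I$ of player $i$ is \emph{strictly dominated by a continuation} if player $i$ has a strategy $\sigma'_i$ such that, in every profile that reaches $I$ and plays $a$ there with probability one, switching to $\sigma'_i$ at $I$ and at all of $i$'s information sets that follow $I$ strictly increases $u_i$.
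\end{definition}

Gibson states his definition using counterfactual values, which is equivalent under perfect recall. We treat two settings together. In each, the \emph{scope} of $I$ is the collection of information sets at which the player may switch.
\begin{itemize}
\item \emph{Setting A.} The game has observable actions and we use Definition~\ref{de:strict}. The scope of $I$ is $\{I\}$.
\item \emph{Setting B.} The game has public continuations and we use Definition~\ref{de:gibson}. The scope of $I$ consists of $I$ and the information sets of the same player that follow $I$.
\end{itemize}
A \emph{removal sequence} is a sequence of restrictions $G=G_0,G_1,\dots,G_L=R$, where $G_{j+1}$ is obtained by deleting one action that is dominated in $G_j$, together with the nodes following it. The game is \emph{dominance solvable} if some removal sequence ends with $k(R)=0$. Both settings have the following properties.
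\begin{enumerate}
\item[(P1)] If $I'$ is in the scope of $I$, then the scope of $I'$ is contained in that of $I$.
\item[(P2)] Two nodes that follow $I$ and share an information set have the same actions from the scope of $I$ on their paths.
\item[(P3)] Suppose $a\in A(I)$ is the action deleted from $G_j$. In any profile of $G_j$ that reaches $I$ and plays $a$ there with probability one, the player at $I$ gains strictly by switching to suitable pure choices of $G_j$ within the scope of $I$.
\end{enumerate}
Pure choices suffice in (P3) because the payoff of a randomized switch is an average of payoffs of pure ones.

There are two natural ways to exploit dominance. We could compute $R$, or we could at least find a profile that behaves everywhere as a profile of $R$. A standard clause--variable test shows that both are intractable.

\begin{proposition}
\label{pr:hard}
Consider two-player games in Setting A. Deciding dominance solvability is coNP-hard. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a profile that uses only actions of $R$ at all information sets of $R$, where $R$ is the end of a maximal removal sequence.
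\end{proposition}

\begin{proof}
Let $\phi$ be a CNF formula with $m$ clauses, none of which repeats a variable. Player~1 chooses Out, for payoff $1-1/(2m)$, or In. After In, chance privately shows player~1 a uniformly random clause, and player~1 publicly names one of its variables. Player~2 gives that variable a truth value. Player~1 receives $1$ if the value satisfies the clause and $0$ otherwise, and player~2 always receives $0$. If $\phi$ is unsatisfiable, In pays at most $1-1/m$, and its removal solves the game. If $\phi$ is satisfiable, nothing is dominated: In can pay more or less than Out, any named variable can receive the satisfying value, and player~2 is indifferent.

For the second claim, take two formulas and let chance privately tell player~1 which is in use. After In, player~2 publicly guesses the formula and receives $1$ if correct. The formula is then revealed and its test is played. If exactly one formula is satisfiable, In is removed for the other formula only, and then the guess of that other formula is removed. Any guess in the support of the required profile therefore selects a satisfiable formula whenever there is one. As observed by Selman~\cite{Selman79}, such a selector finds a satisfying assignment by fixing one variable at a time.
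\end{proof}

\section{Algorithm for computing an equilibrium without removing actions}
\label{se:algorithm}
Fix a setting and a removal sequence $G_0,\dots,G_L=R$. The sequence appears only in the analysis. Let $M$ be the number of actions of $G$. The \emph{lifetime} $\ell(a)$ of an action is $j$ if $a$ is the dominated action deleted from $G_j$, and $\infty$ if there is no such $j$. In particular, an action that merely disappears with its information set has lifetime $\infty$. All finite lifetimes are less than $M$. For a node, let $\ell(h)=\min_{a\in P(h)}\ell(a)$, with value $\infty$ if $P(h)$ is empty. Then $h$ belongs to $G_j$ exactly when $\ell(h)\geq j$.

The difficulty in Proposition~\ref{pr:hard} is that we cannot tell which node of an information set lives longest. We avoid this question at first by choosing a separate action for each node.

\begin{definition}
A \emph{guide} $g$ gives an action $g(h,I)\in A(I)$ for each information set $I$ and node $h\in I$. It has \emph{order} $r$ if $\ell(g(h,I))\geq\min\{r,\ell(h)\}$ for all such pairs.
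\end{definition}

A guide is not a profile, since it can disagree with itself within an information set. The following procedure extracts from it a consistent behavior against which the choices at $I$ can be compared.

Fix $I$. Call an information set \emph{outside} if it is not in the scope of $I$, and call the actions of the other information sets \emph{scope actions}. Let $\pi$ assign distributions to some outside information sets. A node is \emph{accessible} if every action on its path is either a scope action or has been assigned positive probability. To \emph{complete $\pi$ at $I$ using $g$}, repeat the following step for as long as possible:
\begin{quote}
Choose an accessible node $h$ that lies in an unassigned outside information set $J$, giving priority to nodes that do not follow $I$. Assign $g(h,J)$ to $J$ with probability one.
\end{quote}

\begin{proposition}
\label{pr:complete}
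Let $\lambda\geq0$ be an integer. Suppose that $g$ has order at least $\lambda$ and that $\pi$ initially uses only actions of lifetime at least $\lambda$. After completion, every action that $\pi$ uses at an accessible node $h$ has lifetime at least $\min\{\lambda,\ell(h)\}$.
\end{proposition}

\begin{proof}
Let $\mu(h)$ be the minimum of $\lambda$ and the lifetimes of the scope actions in $P(h)$. Then $\mu$ is nonincreasing along paths and $\mu(h)\geq\min\{\lambda,\ell(h)\}$. We prove, by induction on the order of assignment, that the actions assigned to $J$ have lifetime at least $\mu(h')$ for every $h'\in J$ that is eventually accessible. This holds for the initial assignments.

Suppose that $J$ is assigned through the node $h$. Every action in $P(h)$ is a scope action or was assigned earlier and is played at an accessible ancestor of $h$. By induction $\ell(h)\geq\mu(h)$, and hence $\ell(g(h,J))\geq\mu(h)$. If $h$ does not follow $I$, its path has no scope action, so $\mu(h)=\lambda$ and we are done.

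Now suppose that $h$ follows $I$, and let $h'\in J$ be eventually accessible. Then $h'$ also follows $I$. Otherwise, consider the first node on the path to $h'$, possibly $h'$ itself, that lay in an unassigned outside information set when $h$ was chosen. That node was already accessible and did not follow $I$, so it had priority over $h$. Property (P2) now gives $\mu(h')=\mu(h)$.
\end{proof}

A \emph{plan} $s$ selects one action at each information set in the scope of $I$. If $\pi$ has been completed, then $(s,\pi)$ determines an outcome and reaches only accessible nodes. The \emph{used actions} of $s$ are those it selects at information sets reached by $(s,\pi)$. A \emph{best plan} maximizes the payoff of the player at $I$, and can be found by backward induction.

\begin{proposition}
\label{pr:certify}
Under the hypotheses of Proposition~\ref{pr:complete}, every used action of a best plan against the completed $\pi$ has lifetime at least $\lambda+1$.
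\end{proposition}

\begin{proof}
Let $s$ be a best plan, and let $a\in A(I')$ be a used action of smallest lifetime $j$. Suppose $j\leq\lambda$. By Proposition~\ref{pr:complete}, $\pi$ uses only actions of $G_j$ at accessible nodes of $G_j$. Define $\pi'$ on the outside information sets of $G_j$ as follows. It agrees with $\pi$ at those that contain an accessible node of $G_j$, and uses arbitrary actions of $G_j$ at the others. Induction along paths shows that $(s',\pi)$ and $(s',\pi')$ have the same outcome whenever the plan $s'$ selects actions of $G_j$ at information sets of $G_j$.

All used actions of $s$ have lifetime at least $j$, so we can make $s$ such a plan by changing it only where it is not reached. Then $(s,\pi')$ is a profile of $G_j$ that reaches $I'$ and plays $a$ there. By (P3) and (P1), another such plan does strictly better against $\pi'$. It therefore does strictly better against $\pi$, a contradiction.
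\end{proof}

\begin{proposition}
\label{pr:guide}
A guide of order $M$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Every guide has order $0$. Given a guide $g$ of order $r$, we construct a guide $g'$ of order $r+1$. For each pair $h\in I$, start with the assignment that plays the actions of $P(h)$ with probability one. None of these is a scope action. Complete the assignment at $I$ using $g$, and let $g'(h,I)$ be the action that a best plan selects at $I$. Every plan reaches $h$, so this action is used. Proposition~\ref{pr:certify} applies with $\lambda=\min\{r,\ell(h)\}$ and gives
\[
\ell(g'(h,I))\geq\lambda+1\geq\min\{r+1,\ell(h)\}.
\]
The construction does not require knowing $\lambda$. We repeat it $M$ times.
\end{proof}

An equilibrium needs more than a guide. Several deviations may lead to the same information set, where one response must deter them all. To decide whose response takes priority, we maintain a \emph{label} $\rho(a)\in\{0,\dots,M\}$ for each action, which will be a lower bound on its lifetime. Set $\rho(h)=\min_{a\in P(h)}\rho(a)$, with value $M$ if $P(h)$ is empty. Algorithm~\ref{al:main} solves the restriction formed by the actions of label $M$, and elsewhere plays actions of largest label. Each profitable deviation lets it raise some label. The \emph{solver} can be any procedure that returns a rational $\epsilon$-equilibrium of a given restriction. With two players we may take $\epsilon=0$.

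\begin{algorithm}[!ht]
\caption{Computing an $\epsilon$-equilibrium of $G$}
\label{al:main}
\begin{algorithmic}[1]
\STATE Compute a guide $g$ of order $M$, and set all action labels to $0$.
\LOOP
\STATE\label{li:close} While some pair $h\in I$ has $\rho(g(h,I))<\rho(h)$, raise $\rho(g(h,I))$ to $\rho(h)$.
\STATE Let $S=G[\{a:\rho(a)=M\}]$. If $S$ is new, call the solver to obtain an $\epsilon$-equilibrium $\tau$ of $S$.
\STATE Let $\sigma$ agree with $\tau$ at the information sets of $S$, and play an action of largest label at every other information set.
\STATE If $\sigma$ is an $\epsilon$-equilibrium of $G$, \textbf{return} $\sigma$.
\STATE Choose a player $i$ who can gain more than $\epsilon$. Obtain $\sigma'$ from $\sigma$ by giving $i$ a pure best response, and then restoring $\sigma$ at all information sets that are not reached.
\STATE Let $a\in A(I)$ have the smallest label among the actions that $i$ plays at information sets reached by $\sigma'$. Set $\lambda=\rho(a)$.
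\STATE Let $\pi$ be $\sigma'$ restricted to the information sets outside the scope of $I$ that contain a node of label at least $\lambda$. Complete $\pi$ at $I$ using $g$.
\STATE Let $s^0$ be a plan that agrees with $\sigma'$ wherever $\sigma'$ reaches. Let $s$ be a best plan against $\pi$, taking $s=s^0$ if possible.
\STATE\label{li:raise} For each used action $b$ of $s$, set $\rho(b)=\max\{\rho(b),\lambda+1\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{pr:progress}
Algorithm~\ref{al:main} maintains $\rho(a)\leq\min\{M,\ell(a)\}$ for every action. Every pass that does not return strictly raises a label.
\end{proposition}

\begin{proof}
Line~\ref{li:close} preserves the inequality because $g$ has order $M$. After that line, each information set containing a node $h$ has an action of label at least $\rho(h)$. Hence $S$ is a restriction of $G$, and at every node $h$ the profile $\sigma$ plays only actions of label at least $\rho(h)$.

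Suppose the pass does not return. Player $i$ moves at some information set reached by $\sigma'$, since otherwise $\sigma'=\sigma$. Thus $a$ is defined. At each information set, $\sigma'$ either agrees with $\sigma$ or plays an action of label at least $\lambda$. Consequently,
\begin{equation}
\label{eq:high}
\text{at nodes of label at least $\lambda$, the profile $\sigma'$ plays only actions of label at least $\lambda$.}
\end{equation}
In particular, $\sigma'$ reaches only nodes of label at least $\lambda$. If $\lambda=M$, then $\sigma'$ would give a deviation from $\tau$ within $S$ that gains more than $\epsilon$. Hence $\lambda<M$.

By~\eqref{eq:high}, the initial assignment $\pi$ uses only actions of label, and therefore lifetime, at least $\lambda$. Proposition~\ref{pr:certify} shows that line~\ref{li:raise} preserves the inequality.

It remains to show that this line changes a label. The outcome of $(s^0,\pi)$ is that of $\sigma'$. If $s=s^0$, then $a$ is used and its label rises. Otherwise $u_i(s,\pi)>u_i(\sigma')$. Suppose that all used actions of $s$ had label at least $\lambda$. By~\eqref{eq:high} and induction along paths, $(s,\pi)$ would reach only nodes of label at least $\lambda$. At those nodes the other players follow $\sigma$. Player $i$ would then have a strategy that does better against $\sigma_{-i}$ than a best response, which is impossible. So some used action has label below $\lambda$, and that label rises.
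\end{proof}

The algorithm does not depend on the removal sequence, so the analysis applies to all removal sequences at once.

\begin{theorem}
\label{th:main}
Let $G$ be a perfect-recall game with any number of players in Setting A or Setting B, and let $R$ be the result of any removal sequence. Given $G$, a rational $\epsilon\geq0$, and a solver, Algorithm~\ref{al:main} returns an $\epsilon$-equilibrium of $G$ that reaches only nodes of $R$. It calls the solver at most $k(R)+1$ times, each time on a restriction of $R$. Apart from these calls, its running time is polynomial in the encoding lengths of $G$, $\epsilon$, and the solver's answers.
\end{theorem}

\begin{proof}
Labels never decrease and their sum is at most $M^2$. By Proposition~\ref{pr:progress} the algorithm returns within $M^2+1$ passes, each of which takes polynomial time. An action of label $M$ has lifetime $\infty$, so every $S$ is a restriction of $R$. The returned profile reaches only nodes of $S$. Finally, each game passed to the solver is a proper restriction of the next, so their surpluses are distinct integers between $0$ and $k(R)$.
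\end{proof}

The returned profile may use removed actions as threats at information sets that it does not reach, so we do not claim that it restricts to an equilibrium of $R$. This freedom is what avoids the second obstacle in Proposition~\ref{pr:hard}.

\begin{theorem}
\label{th:fpt}
Let $G$ be a perfect-recall game with any number of players in Setting A or Setting B, and let $k$ be the smallest surplus attained by a removal sequence. If $k=0$, an exact pure Nash equilibrium of $G$ whose outcome is that of the reduced game can be computed in polynomial time. If $k\geq1$ and $\epsilon=2^{-b}$ for a positive integer $b$, an $\epsilon$-equilibrium can be computed in time $(k+1)^{O(k)}\,\mathrm{poly}(|G|,b)$. The algorithm need not know $k$.
\end{theorem}

\begin{proof}
If $k=0$, apply Theorem~\ref{th:main} with $\epsilon=0$. The only game passed to the solver has a single profile.

Otherwise we need a solver for games $S$ of surplus at most $k$. Disregard information sets with one action. At most $k$ information sets remain, with at most $2k$ actions in total. Fix a player $i$ who owns some of them. Let $a$ be one of that player's actions, or the symbol $\emptyset$ for no action. Let $w_a(\sigma_{-i})$ be the sum, over leaves at which $i$'s last action is $a$, of $i$'s payoff times the probability contributed by chance and the other players. Let $C(a)$ be the information sets of $i$ at which $i$'s most recent action is $a$. By the usual best-response recursion~\cite{KMS94}, $\sigma_i$ is a best response exactly when there are numbers $v_I$ with
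\[
v_I\geq w_a(\sigma_{-i})+\sum_{J\in C(a)}v_J\quad(a\in A(I)),
\qquad
u_i(\sigma)\geq w_\emptyset(\sigma_{-i})+\sum_{J\in C(\emptyset)}v_J.
\]
We may require $|v_I|$ to be at most the largest absolute payoff. Together with the simplex constraints, this describes the equilibria of $S$ by a bounded, feasible system of $O(k)$ polynomial inequalities of degree at most $k$ in $O(k)$ variables.

For a bounded, feasible system of $m$ inequalities of degree $d\geq2$ in $n$ variables, Renegar's algorithm~\cite{Renegar92} finds a rational point within distance $\delta$ of a solution. Its running time is $(md)^{O(n)}$ times a polynomial in the input length, including that of the bound, and in $\log(1/\delta)$. Payoffs are Lipschitz in the action probabilities, with a constant of polynomial bit length. So we can take $\log(1/\delta)$ polynomial in $|G|$ and $b$, replace negative probabilities by zero, and normalize, to obtain an $\epsilon$-equilibrium of $S$. Theorem~\ref{th:main} gives the result.
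\end{proof}

\section{Weak dominance and hidden actions}
\label{se:limits}
We now show that even the case $k=0$ of Theorem~\ref{th:fpt} becomes hard if we give up strictness or observability. Both proofs use the same outer game.

Start with an instance of the PPAD-complete problem End-of-Line. By~\cite{CDT09}, we can construct in polynomial time a bimatrix game $H$ and an inverse-polynomial $\eta\leq1$ such that any $\eta$-equilibrium of $H$ yields a solution. Let $\phi$ be a polynomial-size formula, with at most three literals per clause, each of whose satisfying assignments contains a solution.

Each variable of $\phi$ has its own player, called its \emph{owner}, who has one information set. Each action of an owner either announces a truth value or abstains. A further player, the \emph{entrant}, begins the game by choosing Quit, which pays everyone $0$, or Enter. After Enter, chance selects uniformly from the following scenarios, whose number we denote by $D$.
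\begin{itemize}
\item Two additional players play $H$ and receive its payoffs.
\item For each clause, there is a scenario in which the owners of its variables move simultaneously. The clause \emph{fails} if no announced value satisfies it.
\item For each variable, there is a \emph{variable scenario}, specified below.
\end{itemize}
After Enter, the entrant receives $4D-1$ if a clause is selected and fails, and $-1$ otherwise. All unspecified payoffs are zero.

\begin{proposition}
\label{pr:frame}
Any $\epsilon$-equilibrium of this game with $\epsilon=\eta/(2D)$ yields a solution of the End-of-Line instance, in time polynomial in the sizes of the game and the equilibrium.
\end{proposition}

\begin{proof}
If Enter has probability at least $1/2$, then $H$ is played with probability at least $1/(2D)$, so its players are in an $\eta$-equilibrium of $H$. Otherwise, the expected payoff of Enter is at most $2\epsilon\leq1$. That payoff is $4f-1$, where $f$ is the expected number of failing clauses when the owners draw their actions independently. Thus $f\leq1/2$. Fixing the owners' actions one at a time without increasing this expectation gives a satisfying assignment, once abstentions are replaced by arbitrary values.
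\end{proof}

Following~\cite{Ganzfried25}, an action is \emph{weakly dominated} if the switch in Definition~\ref{de:strict} never lowers the player's payoff and, for each strategy of that player to which the definition applies, raises it against some strategies of the others. The order of weak removals can encode a guess, as in the NP-hardness proofs of~\cite{GKZ93,CS05}.

\begin{theorem}
\label{th:weak}
For inverse-polynomial $\epsilon$ and an unbounded number of players, finding an $\epsilon$-equilibrium is PPAD-hard on games with observable actions that can be reduced to surplus zero by some sequence of removals of strictly and weakly dominated actions.
\end{theorem}

\begin{proof}
Every End-of-Line instance has a solution, so we can take $\phi$ to have a satisfying assignment $x$. Each owner has the actions $0$ and $1$. In the scenario of variable $j$, its owner moves simultaneously with a new player, who chooses $0$, $1$, or Stop. The new player receives $1$ for Stop, and the owner receives $1$ if their two actions match. Actions are observable because all moves after Enter are simultaneous and final.

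Remove the new player's action $1-x_j$, which Stop strictly dominates. The owner's action $1-x_j$ is now weakly dominated by $x_j$, so remove it. After this has been done for all $j$, Enter always pays $-1$, and its removal solves the game. Proposition~\ref{pr:frame} completes the reduction.
\end{proof}

For strict dominance we need a different mechanism. Each owner will be able to make claims about an encoding of a satisfying assignment. Abstention will dominate every false claim, and a mixture of the true claims will later dominate abstention. The encoding is the multilinear extension, decoded along lines as in~\cite{BF90,BFL91}.

\begin{theorem}
\label{th:hidden}
Consider perfect-recall games with an unbounded number of players, not necessarily with observable actions, that are dominance solvable under Definition~\ref{de:strict}.
\begin{enumerate}
\item[(i)] If an $\epsilon$-equilibrium of every such game can be found in time polynomial in $|G|$ and $1/\epsilon$, then every problem in PPAD has a randomized quasi-polynomial-time algorithm.
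\item[(ii)] If the outcome of the reduced game can be found in polynomial time for every such game, then every problem in NP has a randomized quasi-polynomial-time algorithm.
\end{enumerate}
Both statements hold for games in which each player has one information set and four rounds of removal suffice.
\end{theorem}

\begin{proof}
We use the Valiant--Vazirani reduction~\cite{VV86}. In randomized polynomial time, it converts a circuit into a formula $\phi$ with at most three literals per clause, such that every satisfying assignment of $\phi$ contains a satisfying input of the circuit. If the circuit is satisfiable, then with inverse-polynomial probability $\phi$ has exactly one satisfying assignment.

We may assume that every variable occurs in a clause. By adding variables fixed by unit clauses, we may also index the variables by $\{0,1\}^d$, where $d\geq2$ and $d=O(\log|\phi|)$. Choose a prime $q$ with $2d+1\leq q\leq4d+2$. Let $\mathbb{F}$ be the field with $q$ elements, and set $n=q^d$ and $t=3(d+1)$. Note that $n$ is odd and $n>t$.

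\emph{The scenario of variable $j$.} The owner either abstains, which ends the game, or makes a \emph{claim} $c=(w,z,v)\in\mathbb{F}^d\times\mathbb{F}\times\{0,1\}$. This claim is \emph{located} at $w$ and announces $v$. A multilinear polynomial $X:\mathbb{F}^d\to\mathbb{F}$ \emph{satisfies} it if $X(w)=z$ and $X(j)=v$. A set of at most $t$ claims is \emph{good} if, for every clause, some multilinear polynomial satisfies these claims and gives the variables of the clause Boolean values that satisfy the clause. Otherwise the set is \emph{bad}. This can be checked by solving linear systems in the $2^d$ coefficients of the polynomial.

For each unordered pair $\{w,w'\}$ of distinct points, this scenario has a \emph{guesser} with one information set, whose actions are the claims located at $w$ or $w'$. After a claim $c$ located at $w$, chance selects uniformly a set of $t$ of the $n-1$ guessers whose pair contains $w$. They move simultaneously, and each receives $1$ if her guess is $c$.

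To define the owner's payoff, fix a pure strategy $y$ for all the guessers. Let $C(c,y)$ consist of $c$ and, for each $w'\neq w$, the guess of $\{w,w'\}$ if it is located at $w'$. The claims in $C(c,y)$ have distinct locations. We want the owner's expected payoff in this scenario to be
\[
F(c,y)=|C(c,y)|-\frac n2-n\cdot\#\{\text{bad subsets of }C(c,y)\}.
\]
Counting bad subsets by their sets of locations expresses $F(c,y)$ as a sum of terms that each depend on at most $t$ guessers. Allot each term to one chance outcome that selects all its guessers, and multiply it by $\binom{n-1}{t}$. This gives leaf payoffs with the required expectation. The whole game can be constructed in time $n^{O(t)}\mathrm{poly}(|\phi|,|H|)$, which is quasi-polynomial. It has perfect recall because each player moves at most once on any path.

\emph{Profitable claims are true.} We show that $F(c,y)\leq-1/2$ unless $c$ is satisfied by the multilinear extension of a satisfying assignment of $\phi$. Suppose $F(c,y)>-1/2$. Then $C(c,y)$ has no bad subset, and its set $W$ of locations has more than $n/2$ points.

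For each $e\in\mathbb{F}^d$ we choose a set $W_e\subseteq W$ and a value $X(e)$. If $e\in W$, take $W_e=\{e\}$ and let $X(e)$ be the value claimed at $e$. Otherwise, the lines through $e$ partition the other points into sets of size $q-1$. One of these lines contains more than $(q-1)/2\geq d$ points of $W$. Let $W_e$ consist of $d+1$ of them, and obtain $X(e)$ by interpolating their claimed values with a polynomial of degree at most $d$ along the line. In both cases, every multilinear polynomial that satisfies the claims at $W_e$ takes the value $X(e)$ at $e$.

The claims at any three of the sets $W_e$ together form a good set. Hence $X$ agrees with some multilinear polynomial on any three points. It is therefore affine on every axis-parallel line, and interpolation in one coordinate at a time shows that it is multilinear. Applying goodness to the sets $W_e$ for the variables of a clause shows that $X$ gives these variables Boolean values satisfying the clause. So $X$ extends a satisfying assignment. Finally, write $c=(w,z,v)$. We have $X(w)=z$ by definition, and $X(j)=v$ because $c$ and the claims at $W_j$ form a good set.

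\emph{The four rounds.} Suppose that $\phi$ has a unique satisfying assignment $x$. Call a claim \emph{true} if the multilinear extension of $x$ satisfies it. Each owner has exactly one true claim at each location. Any profile that reaches an owner's information set plays Enter with positive probability, and so also reaches that owner's variable scenario. We may therefore remove actions as follows.
\begin{enumerate}
\item Every false claim pays the owner at most $-1/2$ in that scenario, so abstention strictly dominates it.
\item Every false guess now pays $0$. The even mixture of the guesser's two true guesses pays $1/2$ at each node of her information set, so all false guesses are strictly dominated.
\item No bad set can now occur. Let $c_w$ be the true claim at $w$. For any $y$, the guesser $\{w,w'\}$ contributes an additional claim to exactly one of $C(c_w,y)$ and $C(c_{w'},y)$. Hence
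\[
\frac1n\sum_w F(c_w,y)=\frac1n\left(n+\binom n2\right)-\frac n2=\frac12,
\]
and the uniform mixture of the true claims strictly dominates abstention.
\item Every remaining action of owner $j$ announces $x_j$. So Enter pays $-1$, and its removal solves the game.
\end{enumerate}

For (i), apply the Valiant--Vazirani reduction to a circuit that checks End-of-Line solutions. With inverse-polynomial probability the resulting game is dominance solvable. Run the assumed algorithm up to its time bound, apply Proposition~\ref{pr:frame}, and check the answer. Polynomially many repetitions succeed with high probability.

For (ii), start from an arbitrary circuit and omit the scenario $H$. If $\phi$ is uniquely satisfiable, the game is solved with outcome Quit, as above. If $\phi$ is unsatisfiable, abstention strictly dominates every claim. The guessers then disappear, every clause fails, and Enter strictly dominates Quit. The game is again solved, this time with the entrant choosing Enter. The outcome distinguishes the two cases, so repetition decides whether the circuit is satisfiable.
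\end{proof}

\section{Conclusion}
\label{se:conc}
Identifying dominated actions and benefiting from them are different computational problems. In perfect-recall games with observable actions, the first is intractable. Yet an equilibrium can be computed while solving only restrictions of the game left by iterated strict dominance, for any number of players and decisions. With public continuations the same is true for Gibson's notion. With hidden actions and many players, even dominance-solvable games are hard unless PPAD has randomized quasi-polynomial-time algorithms.

Our results are worst-case bounds, and we have not optimized the polynomial overhead or tested the algorithm on poker. Two theoretical questions remain. The first is whether Theorem~\ref{th:main} holds for two-player games with hidden actions. The second is whether it holds for Gibson's notion when actions are observable but private information continues to arrive during play.

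\end{document}
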